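\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\N}{\mathcal{N}}

\title{Dimension-free bounds for the best Bahadur slope of instantaneous
causality tests in Gaussian VAR models with non constant variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} The rate at which $p$-values can tend to zero is
studied for tests of instantaneous causality in stable Gaussian VAR models
with piecewise Lipschitz variance. The $p$-values must be valid at each sample
size for every such variance structure, whatever the number and size of its
breaks. Let $\rho_j$ be the canonical correlations between the two blocks of
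innovations. The classical bound on the Bahadur slope is
$-\sum_j\log(1-\rho_j^2)$. It is shown that here the best slope is the time
average of
$$\log\Big(1+\sum_j\frac{\rho_j^2}{1-\rho_j^2}\Big)+\log\Big(1+\sum_j\rho_j^2\Big),$$
up to an additive numerical constant, in every dimension. It is therefore
logarithmic, and not linear, in the number of equally correlated pairs. When
the cross-covariance has rank one we obtain a bound in closed form, which is
attained if the autoregressive coefficients are known. In the bivariate case a
valid test with unknown coefficients has, at every alternative, a larger slope
than the nominal $p$-value of the wild bootstrap test of Gianetto and
Ra\"{\i}ssi.

\vspace*{.2cm}\noindent{\em Keywords:} VAR model; Unconditional
heteroscedasticity; Instantaneous causality; Bahadur efficiency; E-variables.

\section{Introduction}

In a VAR model, instantaneous causality between two groups of variables means
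that their innovations are correlated. Gianetto and Ra\"{\i}ssi (2012)
considered this hypothesis when the innovation variance changes over time. They
compared the usual Wald tests through their approximate Bahadur slopes, found
that these tests can miss a covariance which changes sign, and built a
consistent wild bootstrap test from cumulative sums. Wu, Wu and Xiao (2025)
later proposed a kernel test and derived its local power. We ask how large the
slope of \emph{any} test can be. In other words, how much evidence of
instantaneous causality can one observation supply when the variance is free to
move?

For i.i.d.\ Gaussian samples the answer is classical. The slope is at most twice
the Kullback--Leibler distance to the null hypothesis (Bahadur (1967),
Raghavachari (1970)), and Wilks' likelihood ratio test attains this value (Hsieh
(1979)). The value is Geweke's (1982) measure of instantaneous feedback, which
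is a sum over the canonical pairs. Its time average remains an upper bound under
non constant variance, and to our knowledge no better bound is available.

Exact slopes are defined from the largest rejection probability over the null
hypothesis. Here this means over all variance patterns, as in the size analysis
of P\"{o}tscher and Preinerstorfer (2023). The relevant distance is then the
distance to the \emph{mixtures} of null distributions. This principle is known
for arbitrarily varying sources (see Brand\~{a}o, Harrow, Lee and Peres (2020)).
Its dual form is the growth-optimal e-variable of Li (1999), Gr\"{u}nwald, de
Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025). Ram and Ramdas
(2026) and Degenne and Serr\'{e} (2026) identify the best Bahadur slope with a
betting growth rate for general i.i.d.\ hypotheses. These results do not
evaluate the distance for our problem. Gr\"{u}nwald, Lardy, Hao, Bar-Lev and de
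Jong (2025) evaluate it in exponential families when the closest mixture is a
single null distribution. This is not so here, but their Gaussian scale
e-variable will be one of our tools.

Our main result evaluates the distance in all dimensions up to an additive
numerical constant. For stable Gaussian VAR models the best slope is, up to such
a constant, the time average of $\log(1+\tau)+\log(1+\nu)$, where $\tau$ and
$\nu$ are the population Hotelling--Lawley and Pillai traces. This holds whether
or not the autoregressive coefficients are known. With $k$ pairs of fixed
correlation the slope is thus $2\log k+O(1)$, while the classical bound is
proportional to $k$. A logarithmic upper bound persists if the variance may only
change every $m$ dates, for fixed $m$. In rank one the closest mixture is found
explicitly. This gives the exact best slope for known coefficients. For unknown
coefficients we obtain two-sided bounds only.

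Section \ref{S2} sets out the model and the notion of slope. The bounds are
stated in Section \ref{S3}, where they are compared with the slopes of existing
tests. Two examples are worked out in Section \ref{S4}, and Section \ref{S5}
concludes. All proofs are in the Appendix.

\section{Gaussian vector autoregression with non constant variance}\label{S2}

We observe $X_1,\dots,X_T\in\mathbb{R}^d$ generated by
\begin{equation}\label{VAR}
X_t=A\tilde X_{t-1}+u_t,\qquad \tilde X_{t-1}=(X_{t-1}',\dots,X_{t-p}')',
\end{equation}
where $A=(A_1,\dots,A_p)$ and $\tilde X_0$ is fixed and known. The dimensions do
not depend on $T$. We work in the following Gaussian submodel of the framework
of Gianetto and Ra\"{\i}ssi (2012).

\medskip
\textbf{Assumption G:} (i) $\det(I_d-\sum_iA_iz^i)\neq0$ for $|z|\leq1$.
(ii) The $u_t$ are independent and $u_t\sim\N(0,\Sigma(t/T))$.
(iii) The function $\Sigma(\cdot)$ is Lipschitz on each of finitely many
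intervals partitioning $(0,1]$, and its eigenvalues are bounded away from $0$
and $\infty$.
\medskip

Split $u_t$ into blocks of dimensions $d_1$ and $d_2$, and $\Sigma$ accordingly.
The hypothesis of no instantaneous causality is $H_0:\Sigma^{12}(\cdot)=0$. The
constants in (iii) are unknown. Hence at a given $T$ every sequence of positive
definite block diagonal variances belongs to $H_0$.

A statistic $L_T\in[0,1]$ is a \emph{valid} $p$-value if $Q(L_T\leq x)\leq x$
for all $x\geq0$ and all laws $Q$ satisfying {\bf G} and $H_0$. The exact
attained level of any test statistic is of this kind. When $A$ is said to be
known, only the laws with this $A$ are considered. At a fixed alternative $P$,
the \emph{slope} of $(L_T)$ is at most $c$ if
$$P(-2T^{-1}\log L_T>c+\epsilon)\to0\quad\mbox{for all }\epsilon>0.$$
A slope of at least $c$ is defined symmetrically.

For a positive definite $\Sigma$, let $\rho_1,\dots,\rho_k\in(0,1)$ be the
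nonzero canonical correlations between the blocks, and put
$$\lambda_j=\frac{\rho_j^2}{1-\rho_j^2},\qquad\tau=\sum_j\lambda_j,\qquad
\nu=\sum_j\rho_j^2,$$
$$F(\Sigma)=\sum_j\log(1+\lambda_j),\qquad G(\Sigma)=\log(1+\tau)+\log(1+\nu).$$
Thus $F$ is Geweke's measure. Let $\mathcal{S}$ be the set of positive definite
block diagonal matrices and $\mathcal{Q}$ the set of all mixtures of the laws
$\N(0,S)$, $S\in\mathcal{S}$. Define
$$J(\mu,\Sigma)=2\inf_{q\in\mathcal{Q}}\KL(\N(\mu,\Sigma)\,\|\,q),\qquad
J(\Sigma)=J(0,\Sigma),\qquad J_*(\Sigma)=\inf_\mu J(\mu,\Sigma).$$
The shift $\mu$ will account for a wrong value of $A$. Taking
$S=\mathrm{diag}(\Sigma^{11},\Sigma^{22})$ gives $J_*\leq J\leq F\leq\tau$.

An \emph{e-variable} is a measurable function $e\geq0$ on $\mathbb{R}^d$ whose
mean is at most one under each $\N(0,S)$, $S\in\mathcal{S}$. By Jensen's
inequality,
\begin{equation}\label{weak}
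2E_{\N(\mu,\Sigma)}\log e\leq J(\mu,\Sigma).
\end{equation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator
and Frobenius norms. The variables $Z,Z_1,Z_2,\dots$ are independent $\N(0,1)$.

\begin{lem}\label{dual}
There are e-variables $e_0=1,e_1,e_2,\dots$, each with a bounded Lipschitz
logarithm, such that for all $(\mu,\Sigma)$
$$J(\mu,\Sigma)=\sup_n\gamma_n(\mu,\Sigma),\qquad
\gamma_n(\mu,\Sigma):=2E_{\N(\mu,\Sigma)}\log e_n.$$
The functions $J(\cdot,\cdot)$ and $J_*$ are continuous.
\end{lem}

\begin{rem}
Some restriction on the error distribution is needed, by the argument of Bahadur
and Savage (1956). Given an alternative $P$, replace each $u_t$ with probability
$\eta$ by a centered Gaussian vector with cross-covariance
$-(1-\eta)\eta^{-1}\Sigma^{12}(t/T)$ and large constant diagonal blocks. The
resulting law $Q$ satisfies the moment and mixing assumptions of Gianetto and
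Ra\"{\i}ssi (2012), has no instantaneous causality, and obeys
$Q\geq(1-\eta)^TP$. As $\eta$ is arbitrary, a $p$-value valid for all such $Q$
has slope zero.
\end{rem}

\section{The best slope for testing instantaneous causality}\label{S3}

\subsection{Bounds for all valid tests}

The first proposition carries the mixture principle over to model (\ref{VAR}).

\begin{prop}\label{P1}
The following hold at every alternative satisfying {\bf G}.
\begin{itemize}
\item[(i)] Every sequence of valid $p$-values has slope at most
$\int_0^1J(\Sigma(r))dr$, even if $A$ is known.
\item[(ii)] If $A$ is known, one sequence of valid $p$-values, not depending on
$\Sigma(\cdot)$, attains this slope.
\item[(iii)] If $A$ is unknown, one sequence of valid $p$-values, depending on
neither $A$ nor $\Sigma(\cdot)$, has slope at least $\int_0^1J_*(\Sigma(r))dr$.
\end{itemize}
\end{prop}

The $p$-values in (ii) and (iii) stay valid whenever the conditional law of
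$u_t$ given the past belongs to $\mathcal{Q}$. This covers conditionally
Gaussian GARCH errors with block diagonal conditional variance. They are built
to prove attainability and are not meant for computation. We now state the main
result.

\begin{prop}\label{P2}
For all $d_1,d_2$ and all positive definite $\Sigma$,
\begin{equation}\label{main}
G(\Sigma)-62\leq J_*(\Sigma)\leq J(\Sigma)\leq G(\Sigma)+7,
\end{equation}
and
\begin{equation}\label{small}
J_*(\Sigma)\geq E\log\Big(1+\sum_j\lambda_jZ_j^2\Big)\geq\tfrac13\log(1+3\tau).
\end{equation}
Hence under {\bf G} no valid $p$-value has a slope above
$\int_0^1G(\Sigma(r))dr+7$, and the one in Proposition \ref{P1}(iii) has slope
at least $\int_0^1G(\Sigma(r))dr-62$.
\end{prop}

The constants have not been optimized. Since $J\leq\tau$ and $\nu\leq\tau$, both
$J$ and $J_*$ lie between two positive numerical multiples of $\log(1+\tau)$.
Also $J_*/F\to1$ as $\tau\to0$. So the unknown variance costs nothing to first
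order near $H_0$, but it removes almost all the evidence when many pairs are
appreciably correlated.

The reason is the following. Under $H_0$ the variances of both blocks can have a
large eigenvalue in a common direction $y$, which changes from date to date. The
blocks then contain independent multiples $c_1y$ and $c_2y$ of the same vector.
When $c_1$ and $c_2$ are both close to one, this looks like a common factor in
all $k$ pairs at once. Only two scalars have to be matched, whatever $k$ is.
Their difference must be matched to precision $(1+\tau)^{-1/2}$ and their sum to
precision $(1+\nu)^{-1/2}$, which gives the two terms of $G$. The lower bound in
(\ref{main}) shows that no variance structure imitates causality much better.

In rank one, and so whenever one block is scalar, $J$ can be computed. Let $I_0$
be the modified Bessel function and $\gamma_E$ Euler's constant.

\begin{prop}\label{P3}
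If $\Sigma^{12}$ has rank one, with canonical correlation $\rho$, then
$$J(\Sigma)=\frac{2\rho^2}{1-\rho^2}
-2E\log I_0\left(\frac{\rho Z_1^2}{2(1-\rho)}+\frac{\rho Z_2^2}{2(1+\rho)}\right),$$
and $0<F(\Sigma)-J(\Sigma)\leq1+\gamma_E-\log\pi<0.433$. On the standardized
canonical pair, the closest element of $\mathcal{Q}$ is the mixture of
$\N(0,(1+\rho\cos\phi)I_2)$ with $\phi$ uniform on $(0,2\pi)$.
\end{prop}

The classical bound is thus out of reach already in the bivariate case. The next
result shows that the logarithmic ceiling does not require a break at every
date.

\begin{prop}\label{P4}
Fix $m\geq1$. Suppose that $L_T$ is only required to be valid under the null
laws whose variance is constant on each set of dates $\{(i-1)m+1,\dots,im\}$. At
every alternative satisfying {\bf G}, its slope is at most
$$m\int_0^1\left\{\log\Big(1+\frac{\tau(r)}m\Big)
+\log\Big(1+\frac{\nu(r)}m\Big)+35\right\}dr,$$
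where $\tau(r)$ and $\nu(r)$ are computed from $\Sigma(r)$.
\end{prop}

\subsection{Comparison with the White and bootstrap tests}

Let $\hat\vartheta_t=\hat u_{2t}\otimes\hat u_{1t}$ be the products of the OLS
residuals, and put
$$\delta_s=T^{-\frac12}\sum_{t\leq Ts}\hat\vartheta_t,\qquad
\hat\Omega_w=T^{-1}\sum_{t\leq T}\hat\vartheta_t\hat\vartheta_t'.$$
The White test $W_w$ refers $S_w=\delta_1'\hat\Omega_w^{-1}\delta_1$ to the
$\chi^2_{d_1d_2}$ law. The test $W_b$ of Gianetto and Ra\"{\i}ssi (2012) refers
$S_b=\sup_s|\delta_s|^2$ to its conditional law when the $\hat\vartheta_t$ are
multiplied by independent $\N(0,1)$ variables. We call the resulting $p$-values
\emph{nominal}, since they are only justified asymptotically. The bootstrap law
is taken without simulation error.

\begin{prop}\label{P5}
Under {\bf G} the nominal $p$-values of $W_w$ and $W_b$ have slopes at most one.
If $d_1=d_2=1$ and $\int_0^1|\Sigma^{12}|>0$, their slopes $c_w$ and $c_b$
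satisfy
$$c_w\leq c_b=\frac{\sup_s(\int_0^s\Sigma^{12})^2}
{\int_0^1\{\Sigma^{11}\Sigma^{22}+2(\Sigma^{12})^2\}}
<\frac{(\int_0^1|\Sigma^{12}|)^2}
{\int_0^1\{\Sigma^{11}\Sigma^{22}+\frac12(\Sigma^{12})^2\}}
\leq\int_0^1J_*(\Sigma(r))dr.$$
\end{prop}

By (\ref{small}), both slopes can be improved by an unbounded factor as $\tau$
grows, and (\ref{main}) shows where the improvement stops.

\begin{rem}
For constant variance the standard Wald statistic satisfies $S_{st}/T\to\nu$, so
its nominal slope is $\nu$. In the bivariate case this is $\rho^2$, whereas
$c_w=\rho^2/(1+2\rho^2)$. The ordering of the approximate slopes in Proposition
2 of the arXiv version of Gianetto and Ra\"{\i}ssi (2012), in favor of the White
test, therefore does not hold at every fixed alternative.
\end{rem}

\section{Numerical illustrations}\label{S4}

The figures below are evaluations of the above formulas. No simulation is used.

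\subsection{A covariance which changes sign}

The power study of Gianetto and Ra\"{\i}ssi (2012) takes
$\Sigma^{11}(r)=1.1-\cos11r$, $\Sigma^{22}(r)=1.1+\sin11r$ and
$\Sigma^{12}(r)=\frac12\sin2\pi r$. Then
$\int_0^1\Sigma^{11}\Sigma^{22}\approx1.364$, and Proposition \ref{P5} gives
$c_b\approx(2\pi)^{-2}/1.614\approx0.0157$. It also shows that a valid test has
slope at least $\pi^{-2}/1.427\approx0.071$. In Bahadur's limit, $W_b$ thus
needs at least $4.5$ times as many observations.

\subsection{Many correlated pairs}

Take a constant variance with $k$ canonical correlations equal to $0.9$. Table
\ref{Tab} shows that the best slope is soon far below the classical bound. For
$k=50$ and $k=200$ the nominal $p$-value of the standard test decreases faster
than any valid $p$-value can.

\begin{table}[h!]\centering
\begin{tabular}{|l|c|c|c|}\hline
 & $k=10$ & $k=50$ & $k=200$\\\hline
Classical bound $F$ & 16.6 & 83.0 & 332.1\\
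Nominal slope $\nu$ of the standard test & 8.1 & 40.5 & 162.0\\
Upper bound $G+7$ for valid tests & 13.0 & 16.1 & 18.9\\
Slope guaranteed with $A$ unknown & 3.5 & 5.3 & 6.7\\
Nominal slopes of $W_w$ and $W_b$ & $\leq1$ & $\leq1$ & $\leq1$\\\hline
\end{tabular}
\caption{Slopes for $k$ pairs. The fourth row uses (\ref{small}) and
$E\log(1+\lambda\chi_k^2)\geq\log(1+\lambda(k-2))$, which is Jensen's inequality
applied to $1/\chi^2_k$.}\label{Tab}
\end{table}

\section{Conclusion}\label{S5}

For Gaussian VAR models with unrestricted piecewise Lipschitz variance, we have
determined the best Bahadur slope of instantaneous causality tests up to an
additive numerical constant. It is governed by the logarithms of two traces and
not by Wilks' determinant. Two questions are left open. We do not know whether
$J_*=J$, which would make Proposition \ref{P1}(i) exact for unknown
coefficients. Also, the null variances used for (\ref{main}) have an eigenvalue
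of order $1+\sum_j\rho_j$, so a known bound on the eigenvalues could lead to a
different answer.

\section*{Appendix}
\renewcommand{\thesection}{A}\setcounter{equation}{0}\setcounter{lem}{0}

For a vector $a$, let $f_a$ be the density ratio of $\N(a,I)$ to $\N(0,I+aa')$:
$$f_a(y)=\sqrt{1+|a|^2}\,
\exp\left\{a'y-\frac{|a|^2}2-\frac{(a'y)^2}{2(1+|a|^2)}\right\}.$$
A direct computation gives, with $0/0=0$,
\begin{equation}\label{fa}
E_{\N(a,I)}\log f_a=\tfrac12\log(1+|a|^2),\quad
\log f_a(y)\geq\tfrac12\log(1+|a|^2)-\frac{\{a'(y-a)\}^2}{2|a|^2}.
\end{equation}
The first inequality of the next lemma is the Gaussian scale example of
Gr\"{u}nwald et al.\ (2025).

\begin{lem}\label{tilt}
If $(y,\zeta)$ is centered Gaussian, with $y$ nondegenerate and $\zeta$ scalar,
then $Ef_a(y)\leq1$ and $E\{f_a(y)|\zeta|\}\leq2(E\zeta^2)^{1/2}$.
\end{lem}

\noindent{\bf Proof}\quad We may assume $a\neq0$. Put $n=1+|a|^2$, $\eta=a'y$,
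$s^2=E\eta^2$, $v=(s^{-2}+n^{-1})^{-1}$ and $z=n-v=nv/s^2$. Completing the
square shows that $f_a$ times the law of $\eta$ is
$\sqrt z\exp\{(1-z)/2\}$ times the law $\N(v,v)$. This factor is at most one,
which proves the first claim. As $1+v\leq2n$,
$$s^{-2}E(f_a\eta^2)=\sqrt z\exp\{(1-z)/2\}\frac{z(1+v)}n
\leq2z^{3/2}\exp\{(1-z)/2\}\leq4.$$
Write $\zeta$ as a multiple of $\eta$ plus an independent centered variable. We
get $E(f_a\zeta^2)\leq4E\zeta^2$, and the Cauchy--Schwarz inequality concludes.
$\quad\square$

\medskip
The density bounds used in the next proof are of the type obtained by G\"{o}tze,
Naumov, Spokoiny and Ulyanov (2019).

\begin{lem}\label{anti}
Let $b\sim\N(0,B)$ with $B$ positive definite, and let $M$ be positive
semidefinite with $\|M\|_F\leq\|B\|_F$. For every integrable $w\geq0$,
$$E\{(b'Mb)^{1/2}w(|b|^2)\}\leq2\int w.$$
\end{lem}

\noindent{\bf Proof}\quad Take $\int w=1$ and $b_i=\beta_i^{1/2}Z_i$ with
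$\beta_1\geq\beta_2\geq\cdots$. Put $N_l^2=\sum_{i\geq l}\beta_i^2$.

Suppose that $|b|^2$ has a density bounded by $h$. Then $Ew(|b|^2)\leq h$. Also
$E\{Z_i^2w(|b|^2)\}\leq h$, because weighting by $Z_i^2$ amounts to adding an
independent $\beta_i\chi^2_2$ variable to $|b|^2$. The terms in $Z_iZ_j$,
$i\neq j$, vanish by symmetry. By the Cauchy--Schwarz inequality, every positive
semidefinite $M_0$ thus satisfies
\begin{equation}\label{cs}
E\{(b'M_0b)^{1/2}w(|b|^2)\}\leq h\{\tr(M_0B)\}^{1/2}.
\end{equation}
The characteristic function of $|b|^2$ has modulus
$\prod_i(1+4\beta_i^2t^2)^{-1/4}$. If $\beta_l\leq N_l/2$, concavity gives
$\log(1+4\beta_i^2t^2)\geq4\beta_i^2N_l^{-2}\log(1+N_l^2t^2)$ for $i\geq l$, so
\begin{equation}\label{cf}
\prod_{i\geq l}(1+4\beta_i^2t^2)^{-1/4}\leq(1+N_l^2t^2)^{-1}.
\end{equation}
If $\beta_1\leq N_1/2$, Fourier inversion allows $h=1/(2N_1)$, and (\ref{cs})
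with $M_0=M$ gives the bound $1/2$.

Now let $\beta_1>N_1/2$, and let $M_0$ be $M$ with its first row and column set
to zero. Then $(b'Mb)^{1/2}\leq M_{11}^{1/2}|b_1|+(b'M_0b)^{1/2}$. Integrating
first over $b_1$, with the substitution $x=b_1^2$, the first term contributes at
most $\{M_{11}/(2\pi\beta_1)\}^{1/2}\leq\pi^{-1/2}$.

The second term is absent if $b$ is scalar. Otherwise we may take
$h=(\beta_1N_2)^{-1/2}$. Indeed, if $\beta_2>N_2/2$, the density of
$b_1^2+b_2^2$ is at most $(4\beta_1\beta_2)^{-1/2}\leq h$. If
$\beta_2\leq N_2/2$, then by (\ref{cf}) the density of $|b|^2$ is at most
$$\frac1{2\pi}\int(2\beta_1|t|)^{-1/2}(1+N_2^2t^2)^{-1}dt=\frac h2.$$
Since $\tr(M_0B)\leq N_1N_2$, the second term contributes at most
$(N_1/\beta_1)^{1/2}\leq\sqrt2$. Finally $\pi^{-1/2}+\sqrt2<2$. $\quad\square$

\medskip
\noindent{\bf Proof of Lemma \ref{dual}}\quad We use Theorem 1 of Gr\"{u}nwald,
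de Heide and Koolen (2024), which rests on Li (1999). In our setting it states
the following. If $P$ has a positive density $\varphi$ and finite divergence
from each null law, there is a sub-probability density $q^*$ such that
$e^*=\varphi/q^*$ is an e-variable and
$E_P\log e^*=\inf_{q\in\mathcal{Q}}\KL(P\|q)$.

Take $P=\N(\mu,\Sigma)$. The function
$\tilde e=\delta+(1-\delta)\min(e^*,1/\delta)$ is an e-variable. By monotone
convergence and (\ref{weak}), its mean logarithm tends to that of $e^*$ as
$\delta\to0$. The convolution of $\tilde e$ with $\N(0,\eta I_d)$ is again an
e-variable, because $S+\eta I_d\in\mathcal{S}$. It has a bounded Lipschitz
logarithm, has the same bounds as $\tilde e$, and tends to $\tilde e$ almost
everywhere as $\eta\to0$. Hence $J(\mu,\Sigma)$ is the supremum of
$2E_{\N(\mu,\Sigma)}\log e$ over the e-variables with bounded Lipschitz
logarithm. These are continuous functions of $(\mu,\Sigma)$. So $J$ is lower
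semicontinuous, and by Lindel\"{o}f's theorem a countable subfamily has the same
supremum everywhere.

Each density $q\in\mathcal{Q}$ satisfies $-C_q(1+|x|^2)\leq\log q(x)\leq q(x)$.
By dominated convergence $\KL(\N(\mu,\Sigma)\|q)$ is continuous in
$(\mu,\Sigma)$, so $J$ is also upper semicontinuous. Finally, the e-variable
$f_a(\Sigma^{-1/2}x)$ with $a=\Sigma^{-1/2}\mu$ gives
$J(\mu,\Sigma)\geq\log(1+\mu'\Sigma^{-1}\mu)$. Locally in $\Sigma$, the infimum
defining $J_*$ can thus be restricted to a compact set, and $J_*$ is continuous.
$\quad\square$

\medskip
\noindent{\bf Proof of Proposition \ref{P1}(i)}\quad We prove a version for
blocks of $m$ dates. Let
$$J_m(\Sigma)=\frac2m\inf_q\KL(\N(0,\Sigma)^{\otimes m}\|q),$$
where $q$ ranges over the mixtures of $\N(0,S)^{\otimes m}$, $S\in\mathcal{S}$.
Let $\Phi\geq J_m$ be continuous. We show that the $p$-values of Proposition
\ref{P4} have slope at most $c=\int_0^1\Phi(\Sigma(r))dr$, even for known $A$.
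Part (i) is the case $m=1$, $\Phi=J$.

Complete the last block with unused observations if necessary. Let $P'$ be the
alternative $P$ with the variance frozen at its first value $\Sigma_i$ in each
block $i$. Let $\varphi_i$ be the density of $\N(0,\Sigma_i)^{\otimes m}$.
Choose a mixture within $\eta$ of the infimum defining $J_m(\Sigma_i)$, mix it
with weight $\eta$ with the standard Gaussian law, and call the result $q_i$.
Let $\ell_i$ be $\log(\varphi_i/q_i)$ evaluated at the innovations of block $i$.

Under $P'$ the $\ell_i$ are independent. They are bounded above by a fixed
quadratic function of the innovations, and $P'(\ell_i\leq-x)\leq\exp(-x)$. So
their variances are bounded. Given $\epsilon>0$, for $\eta$ small enough
Chebyshev's inequality yields $P'(2\sum_i\ell_i>T(c+\epsilon))\to0$.

Let $Q$ be the law of (\ref{VAR}) with the true $A$ and innovations drawn from
$\otimes_iq_i$. It is a mixture of admissible null laws, so
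$Q(L_T\leq x)\leq x$. Moreover $dP'/dQ=\exp\sum_i\ell_i$. For
$\mathcal{E}_T=\{L_T\leq\exp(-T(c+2\epsilon)/2)\}$ we obtain
$$P'(\mathcal{E}_T)\leq o(1)+\exp\{T(c+\epsilon)/2\}Q(\mathcal{E}_T)\to0.$$
Freezing changes the variance by $O(1/T)$ except at a bounded number of dates,
so $\KL(P\|P')=O(1)$. Therefore
$P(\mathcal{E}_T)\leq\{\KL(P\|P')+\log2\}/\log\{1/P'(\mathcal{E}_T)\}\to0$.
$\quad\square$

\medskip
\noindent{\bf Proof of Proposition \ref{P1}(ii) and (iii)}\quad Call a
\emph{strategy} a map $\sigma:(0,1]\times\mathbb{R}^{dp}\to\{0,1,\dots\}$ which
is constant on each of finitely many disjoint half-open boxes with rational
vertices, and zero elsewhere. Enumerate the strategies as
$\sigma_1,\sigma_2,\dots$. For a $d\times dp$ matrix $B$ put
$$M_j(B)=\prod_{t=1}^Te_{\sigma_j(t/T,\tilde X_{t-1})}(X_t-B\tilde X_{t-1}),\qquad
M_0(B)=\prod_{t=1}^Tf_{-B\tilde X_{t-1}}(X_t-B\tilde X_{t-1}),$$
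and $M(B)=\sum_{j=0}^T2^{-j-1}M_j(B)$. This is continuous in $B$. If the
conditional law of each $u_t$ is in $\mathcal{Q}$, successive conditioning and
Lemma \ref{tilt} give $EM(A)\leq1$. By Markov's inequality,
$\min\{1,1/M(A)\}$ is valid for known $A$, and $\min\{1,\sup_B1/M(B)\}$ is valid
for unknown $A$.

Fix an alternative and put $c_*=\int_0^1J_*(\Sigma(r))dr$. There are constants
$c_0,C_0>0$ such that, with probability tending to one,
\begin{equation}\label{exc}
T^{-1}\sum_t\tilde X_{t-1}\tilde X_{t-1}'\geq c_0I,\qquad
T^{-1}\sum_t(|\tilde X_{t-1}|^4+|X_t|^2)\leq C_0.
\end{equation}
Indeed $(X_t)$ is Gaussian with bounded means and geometrically decaying
covariances, so these averages have bounded means and variances $O(1/T)$. Also,
given the past up to $t-p$, the vector $\tilde X_t$ is a shift of a fixed
invertible linear function of $u_{t-p+1},\dots,u_t$, so its variance is bounded
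below.

\emph{Large $B$.} On (\ref{exc}), the Paley--Zygmund inequality shows that for
every unit vector $v$, at least a fraction $c_0^2/(4C_0)$ of the dates satisfy
$(v'\tilde X_{t-1})^2\geq c_0/2$. Take for $v$ the leading right singular vector
of $B$. By (\ref{fa}),
$$\frac2T\log M_0(B)\geq\frac{c_0^2}{4C_0}\log\Big(1+\frac{c_0}2\|B\|^2\Big)-C_0.$$
This exceeds $c_*$ for all $\|B\|\geq K$, where $K$ is a constant.

\emph{Bounded $B$.} Fix $B$, $\epsilon>0$ and an integer $N$, and put
$\mu(x)=(A-B)x$. By Lemma \ref{dual} and Dini's theorem,
$\max_{n\leq n_0}\gamma_n\to J$ uniformly on compact sets as $n_0\to\infty$. By
uniform continuity there is then a strategy $\sigma_j$ with
\begin{equation}\label{strat}
\gamma_{\sigma_j(r,x)}(\mu(x),\Sigma(r))\geq J(\mu(x),\Sigma(r))-\epsilon
\geq J_*(\Sigma(r))-\epsilon
\end{equation}
whenever $x\in(-N,N]^{dp}$ and $r$ lies outside finitely many intervals, of
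total length at most $\epsilon$, which cover the breaks. We set $\sigma_j=0$
elsewhere.

Given the past, $X_t-B\tilde X_{t-1}$ has law
$\N(\mu(\tilde X_{t-1}),\Sigma(t/T))$. The law of large numbers for bounded
martingale differences and (\ref{exc}) give
$$\frac2T\log M_j(B)\geq c_*-\epsilon
-(\epsilon+C_0N^{-4})\sup_rJ_*(\Sigma(r))+o_p(1).$$
The loss can be made arbitrarily small. For this $j$, the function
$T^{-1}\log M_j(\cdot)$ is Lipschitz with a nonrandom constant free of $T$,
because $\sigma_j$ vanishes for large $x$. So the bound extends, with a small
further loss, to a fixed neighborhood of $B$. Finitely many such neighborhoods
cover $\{\|B\|\leq K\}$, which proves (iii). For (ii) take $B=A$, so that
$\mu=0$, and keep only the first inequality in (\ref{strat}). $\quad\square$

\medskip
\noindent{\bf Canonical form.} The set $\mathcal{Q}$ is invariant under
invertible block diagonal maps, so we may use canonical coordinates. An
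e-variable for the $k$ canonical pairs is an e-variable for the whole vector. A
mixture for these pairs extends to the whole vector, at no cost when $\mu=0$, by
keeping the other coordinates standard Gaussian. The case $k=0$ is trivial. For
Propositions \ref{P2} to \ref{P4} we therefore assume
$$d_1=d_2=k,\qquad\Sigma^{11}=\Sigma^{22}=I_k,\qquad
\Sigma^{12}=R=\mathrm{diag}(\rho_1,\dots,\rho_k).$$

\noindent{\bf Proof of Proposition \ref{P2}, lower bounds}\quad Let
$P=\N(\mu,\Sigma)$ and define $g_1(x)=f_a(y)$, where
$$y=(I-R^2)^{-1/2}x_1,\qquad a=(I-R^2)^{-1/2}\{\mu_1+R(x_2-\mu_2)\}.$$
Under a null law, Lemma \ref{tilt} gives $E(g_1\mid x_2)\leq1$. Under $P$, the
law of $y$ given $x_2$ is $\N(a,I)$. The coordinates of $a$ are independent
Gaussian variables with variances $\lambda_j$, so $|a|^2$ is stochastically
larger than $\sum_j\lambda_jZ_j^2$. Hence for nonincreasing convex $\psi$,
\begin{equation}\label{order}
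E_P\psi(|a|^2)\leq E\psi\Big(\sum_j\lambda_jZ_j^2\Big)\leq E\psi(\tau Z^2).
\end{equation}
With $\psi(x)=-\log(1+x)$, (\ref{weak}) and (\ref{fa}) give
$$J(\mu,\Sigma)\geq E\log\Big(1+\sum_j\lambda_jZ_j^2\Big)\geq E\log(1+\tau Z^2).$$
The function $x^{-1}\log(1+\tau x)=\int_0^\tau(1+sx)^{-1}ds$ is convex. Jensen's
inequality under the weight $Z^2$ gives
$E\log(1+\tau Z^2)\geq\frac13\log(1+3\tau)$. This proves (\ref{small}).

Next take $\psi(x)=\log^+\{(1+\tau)/(1+x)\}$, for which
$E\psi(\tau Z^2)\leq E\log^+Z^{-2}\leq2$. By (\ref{order}) and the second part
of (\ref{fa}),
\begin{equation}\label{neg}
E_P\{\tfrac12\log(1+\tau)-\log g_1\}^+\leq2.
\end{equation}
If $\nu\leq1$, this yields $J(\mu,\Sigma)\geq G-4-\log2$. If $|\mu_2|^2>\nu/4$,
the e-variable $g_1(x)f_{\mu_2}(x_2)$ yields $J(\mu,\Sigma)\geq G-4-\log4$. The
case $|\mu_1|^2>\nu/4$ is symmetric.

There remains the case $\nu>1$ and $|\mu_1|^2,|\mu_2|^2\leq\nu/4$. Put
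$\zeta=x_1'Rx_2$ and
$$h_1=g_1\cdot\Big(1+\frac{|\zeta|}{\sqrt\nu}\Big)w(x_2'Rx_2),\qquad
w(s)=\exp\Big(-\frac{|s-E_P(x_2'Rx_2)|}{\sqrt\nu}\Big).$$
Define $h_2$ by exchanging the two blocks. We claim that $\min(h_1,h_2)/9$ is an
e-variable. Under $\N(0,\mathrm{diag}(S_1,S_2))$ put $B_i=R^{1/2}S_iR^{1/2}$. By
symmetry we may assume $\|B_1\|_F\leq\|B_2\|_F$. The vector $b=R^{1/2}x_2$ is
$\N(0,B_2)$. Given $x_2$, the pair $(y,\zeta)$ is centered Gaussian and $\zeta$
has variance $b'B_1b$. Since $w\leq1$ and $\int w=2\sqrt\nu$, Lemmas \ref{tilt}
and \ref{anti} give
$$Eh_1\leq1+\frac2{\sqrt\nu}E\{(b'B_1b)^{1/2}w(|b|^2)\}\leq9,$$
which proves the claim.

Under $P$ we have $E\zeta=\nu+\mu_1'R\mu_2\geq3\nu/4$ and
\begin{align*}
\mathrm{Var}(\zeta)&=\sum_j\rho_j^2(1+\rho_j^2+\mu_{1j}^2+\mu_{2j}^2
+2\rho_j\mu_{1j}\mu_{2j})\leq3\nu,\\
\mathrm{Var}(x_2'Rx_2)&=\sum_j\rho_j^2(2+4\mu_{2j}^2)\leq3\nu.
\end{align*}
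Thus $E_P|\log w(x_2'Rx_2)|\leq2$ and $P(\zeta<\nu/2)\leq48/\nu$. The latter
implies
$$E_P\Big\{\tfrac12\log\nu-\log\Big(1+\frac{|\zeta|}{\sqrt\nu}\Big)\Big\}^+
\leq\log2+\frac{24\log\nu}\nu\leq10.$$
Put $\ell=\frac12\log\{(1+\tau)\nu\}$. With (\ref{neg}) we get
$E_P(\ell-\log h_i)^+\leq14$ for $i=1,2$. Hence
$E_P\log\min(h_1,h_2)\geq\ell-28$, and by (\ref{weak})
$$J(\mu,\Sigma)\geq2\ell-56-2\log9\geq G-\log2-56-2\log9\geq G-62.\quad\square$$

\noindent{\bf Proof of Proposition \ref{P2}, upper bound, and of Proposition
\ref{P4}}\quad Let $Y,Y_1,Y_2$ be $k\times m$ matrices with $\N(0,1)$ entries,
and $C_1,C_2$ be $m\times m$ matrices with $\N(0,1/m)$ entries, all independent.
Set
$$U_i=R^{1/2}YC_i+(I-R)^{1/2}Y_i,\qquad i=1,2,$$
and let $q$ be the law of $(U_1,U_2)$, the columns standing for the $m$ dates.
Given $Y$, the $2m$ columns are independent with law
$\N(0,I-R+m^{-1}R^{1/2}YY'R^{1/2})$. So $q$ is one of the mixtures in the
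definition of $J_m$.

Now condition instead on $V=(V_1,V_2)=\frac12(C_1+C_2,\,C_1-C_2)$. Its law $\Pi$
has independent $\N(0,1/(2m))$ entries. Call $P_V$ the conditional law of
$(U_1,U_2)$. The target law $P=\N(0,\Sigma)^{\otimes m}$ is $P_V$ at
$V=(I_m,0)$. For any law $\Pi'$ of $V$, the data processing inequality gives
\begin{equation}\label{var}
\KL(P\|q)\leq\KL(\Pi'\|\Pi)+\int\KL(P\|P_V)\,d\Pi'(V).
\end{equation}
Under $P_V$ the rows of $2^{-1/2}(U_1+U_2,\,U_1-U_2)$ are independent centered
Gaussian vectors. Row $j$ has variance $(1-\rho_j)(I_{2m}+\beta_jV'V)$, where
$\beta_j=2\rho_j/(1-\rho_j)$. Note that
$$\frac{\beta_j}{1+\beta_j}\leq2\rho_j,\qquad
\frac{\beta_j^2}{1+\beta_j}=4\lambda_j.$$
Let $\omega_1,\dots,\omega_m$ be the eigenvalues of $\Gamma=VV'$. In the formula
for the divergence between two Gaussian laws, insert
$(I+\beta V'V)^{-1}=I-\beta V'(I+\beta\Gamma)^{-1}V$ and
$V_1V_1'=\Gamma-V_2V_2'$. With $\chi(x)=\log(1+x)-x/(1+x)$ this gives
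\begin{equation}\label{exact}
2\KL(P\|P_V)=\sum_{j=1}^k\left[\sum_{i=1}^m
\chi\Big(\frac{\beta_j(\omega_i-1)}{1+\beta_j}\Big)
+\beta_j^2\tr\{(I+\beta_j\Gamma)^{-1}V_2V_2'\}\right].
\end{equation}
We have $\chi(x)\leq x^2/2$ for $x\geq0$, and $\chi(x)\leq2x^2$ for $x\geq-1/2$.
Put $\epsilon_1=(1+\nu/m)^{-1/2}$ and $\epsilon_2=(1+\tau/m)^{-1/2}$, so that
$\epsilon_2\leq\epsilon_1\leq1$.

\emph{The case $m=1$.} Up to a sign which does not affect $P_V$, we have
$V=\sqrt s(\cos\theta,\sin\theta)$. Under $\Pi$, $s$ is standard exponential and
$\theta$ is independent and uniform on $(-\pi/2,\pi/2)$. For $s\geq1$,
(\ref{exact}) is at most $2\nu(s-1)^2+4\tau s\theta^2$. Let $\Pi'$ make
$(s,\theta)$ uniform on $[1,1+\epsilon_1]\times[-\epsilon_2,\epsilon_2]$. The
mean of (\ref{exact}) is then at most $\frac23+2$. Moreover
$$2\KL(\Pi'\|\Pi)\leq3+2\log\frac{\pi}{2\epsilon_1\epsilon_2}
=G+3+2\log\frac\pi2.$$
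By (\ref{var}), $J\leq G+7$. This completes the proof of Proposition \ref{P2}.

\emph{General $m$.} Let $\Pi'$ be $\Pi$ conditioned on
$\mathcal{V}=\{\|V_1-I\|\leq\epsilon_1/8,\ \|V_2\|\leq\epsilon_2/8\}$. On
$\mathcal{V}$ we have $\|\Gamma-I\|\leq\epsilon_1/2$, so (\ref{exact}) is at
most
$$2m\nu\epsilon_1^2+m\tau\epsilon_2^2/8\leq3m^2.$$
The density of $V_i$ is $D\exp(-m\|V_i\|_F^2)$ for a constant $D$. The usual
bound for Gaussian matrices (Davidson and Szarek (2001)) gives
$E\|V_i\|\leq\sqrt2$, so $\Pi(\|V_i\|\leq3)\geq1/2$. The operator norm ball of
radius $3$ therefore has volume at least $1/(2D)$. The density is at least
$D\exp(-4m^2)$ on $\{\|V_i\|\leq2\}$. By scaling and translation,
$$\Pi(\mathcal{V})\geq\tfrac14(\epsilon_1\epsilon_2/24^2)^{m^2}\exp(-8m^2).$$
Now $\KL(\Pi'\|\Pi)=-\log\Pi(\mathcal{V})$ and $4\log2+4\log24+16+3<35$. Hence
(\ref{var}) yields
$$J_m(\Sigma)\leq m\{\log(1+\tau/m)+\log(1+\nu/m)+35\}.$$
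Proposition \ref{P4} follows by taking the right-hand side as $\Phi$ in the
proof of Proposition \ref{P1}(i). $\quad\square$

\medskip
\noindent{\bf Proof of Proposition \ref{P3}}\quad Let $\varphi$ be the density
of the canonical pair, $\bar\varphi$ its average over rotations, and
$\kappa=\rho/\{2(1-\rho^2)\}$. The characteristic function of $\bar\varphi$ is
$$\frac1{2\pi}\int_0^{2\pi}\exp\{-\tfrac12|\xi|^2(1+\rho\cos\phi)\}d\phi.$$
So $\bar\varphi$ is the stated mixture and belongs to $\mathcal{Q}$. (That a
randomly oriented anisotropic Gaussian law looks like a mixture of isotropic
ones is familiar in diffusion NMR; see Mitra (1995).)

In polar coordinates $(|x|,\theta)$,
$$e:=\varphi/\bar\varphi=\frac{\exp(\kappa|x|^2\sin2\theta)}{I_0(\kappa|x|^2)}.$$
Under a null law, the density of $\theta$ given $|x|^2=s$ is proportional to
$\exp(\kappa_0s\cos2\theta)$ for some real $\kappa_0$. Thus
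$$E(e\mid|x|^2=s)=\frac{I_0\big(s\sqrt{\kappa^2+\kappa_0^2}\big)}
{I_0(s\kappa)I_0(s\kappa_0)}\leq1.$$
The inequality holds factor by factor in the product formula
$I_0(z)=\prod_n(1+z^2/j_n^2)$, where the $j_n$ are the positive zeros of the
Bessel function of order zero. So $e$ is an e-variable, and (\ref{weak}) gives
$J=2\KL(\varphi\|\bar\varphi)$. The formula follows, because under $\varphi$ we
have $E(|x|^2\sin2\theta)=2\rho$ and
$|x|^2\sim(1+\rho)Z_1^2+(1-\rho)Z_2^2$.

Since $\bar\varphi$ and $\N(0,I_2)$ are both rotation invariant,
$F-J=2\KL(\bar\varphi\|\N(0,I_2))>0$. Let $y$ have the rotation invariant law
with $|y|^2/2\sim\chi^2_1$, which is the above mixture at $\rho=1$. Multiplying
by $\sqrt\rho$ and adding independent $\N(0,(1-\rho)I_2)$ noise maps this law to
$\bar\varphi$ and preserves $\N(0,I_2)$. By data processing,
$$F-J\leq2\KL(\chi_1^2\|\mathrm{Exp}(1))=1+\gamma_E-\log\pi.\quad\square$$

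\noindent{\bf Proof of Proposition \ref{P5}}\quad The statistic $S_w$ is the
squared norm of an orthogonal projection of $(1,\dots,1)'\in\mathbb{R}^T$. So
$S_w\leq T$ and its nominal slope is at most one.

For $W_b$, choose $s$ and a unit vector $v$ with $S_b=(v'\delta_s)^2$, and put
$\omega^2=T^{-1}\sum_{t\leq Ts}(v'\hat\vartheta_t)^2$. Then $S_b\leq T\omega^2$.
The bootstrap version of $v'\delta_s$ is $\N(0,\omega^2)$. The bootstrap
$p$-value is therefore at least $P(Z^2\geq T)$, and its slope is at most one.

In the bivariate case, L\'{e}vy's inequality places the bootstrap $p$-value
between the $\chi_1^2$ tail at $S_b/\hat\Omega_w$ and twice this tail. By
Section 3 of Gianetto and Ra\"{\i}ssi (2012) we have, in probability,
$$\frac{\delta_1^2}T\to\Big(\int_0^1\Sigma^{12}\Big)^2,\quad
\frac{S_b}T\to\sup_s\Big(\int_0^s\Sigma^{12}\Big)^2,\quad
\hat\Omega_w\to\int_0^1\{\Sigma^{11}\Sigma^{22}+2(\Sigma^{12})^2\}.$$
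This gives $c_w$ and $c_b$, and the first two inequalities follow. For the last
one, (\ref{small}) and $\log(1+x)\geq x/(1+x/2)$ yield
$$J_*\geq\frac{\tau}{1+3\tau/2}
=\frac{(\Sigma^{12})^2}{\Sigma^{11}\Sigma^{22}+\frac12(\Sigma^{12})^2}.$$
It remains to integrate and to apply the Cauchy--Schwarz inequality.
$\quad\square$

\section*{References}
\begin{description}
\item[]{\sc Bahadur, R.R.} (1967) Rates of convergence of estimates and test
statistics. \textit{Annals of Mathematical Statistics} 38, 303-324.

\item[]{\sc Bahadur, R.R., and Savage, L.J.} (1956) The nonexistence of certain
statistical procedures in nonparametric problems. \textit{Annals of Mathematical
Statistics} 27, 1115-1122.

\item[]{\sc Brand\~{a}o, F.G.S.L., Harrow, A.W., Lee, J.R., and Peres, Y.}
(2020) Adversarial hypothesis testing and a quantum Stein's lemma for restricted
measurements. \textit{IEEE Transactions on Information Theory} 66, 5037-5054.

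\item[]{\sc Davidson, K.R., and Szarek, S.J.} (2001) Local operator theory,
random matrices and Banach spaces. \textit{Handbook of the Geometry of Banach
Spaces} 1, 317-366.

\item[]{\sc Degenne, R., and Serr\'{e}, G.} (2026) The optimal rates of
sequential testing and bandit identification. arXiv:2612.05673.

\item[]{\sc Geweke, J.} (1982) Measurement of linear dependence and feedback
between multiple time series. \textit{Journal of the American Statistical
Association} 77, 304-313.

\item[]{\sc Gianetto, Q.G., and Ra\"{\i}ssi, H.} (2012) Testing instantaneous
causality in presence of non constant unconditional variance. arXiv:1207.3246.
Published version: \textit{Journal of Business and Economic Statistics} 33
(2015), 46-53.

\item[]{\sc G\"{o}tze, F., Naumov, A., Spokoiny, V., and Ulyanov, V.} (2019)
Large ball probabilities, Gaussian comparison and anti-concentration.
\textit{Bernoulli} 25, 2538-2563.

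\item[]{\sc Gr\"{u}nwald, P., de Heide, R., and Koolen, W.M.} (2024) Safe
testing. \textit{Journal of the Royal Statistical Society B} 86, 1091-1128.

\item[]{\sc Gr\"{u}nwald, P., Lardy, T., Hao, Y., Bar-Lev, S.K., and de Jong,
M.} (2025) Optimal e-values for exponential families: the simple case.
arXiv:2404.19465.

\item[]{\sc Hsieh, H.K.} (1979) On asymptotic optimality of likelihood ratio
tests for multivariate normal distributions. \textit{Annals of Statistics} 7,
592-598.

\item[]{\sc Larsson, M., Ramdas, A., and Ruf, J.} (2025) The numeraire
e-variable and reverse information projection. \textit{Annals of Statistics} 53,
1015-1043.

\item[]{\sc Li, J.Q.} (1999) \textit{Estimation of Mixture Models}. PhD thesis,
Yale University.

\item[]{\sc Mitra, P.P.} (1995) Multiple wave-vector extensions of the NMR
pulsed-field-gradient spin-echo diffusion measurement. \textit{Physical Review
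B} 51, 15074-15078.

\item[]{\sc P\"{o}tscher, B.M., and Preinerstorfer, D.} (2023) How reliable are
bootstrap-based heteroskedasticity robust tests? \textit{Econometric Theory} 39,
789-847.

\item[]{\sc Raghavachari, M.} (1970) On a theorem of Bahadur on the rate of
convergence of test statistics. \textit{Annals of Mathematical Statistics} 41,
1695-1699.

\item[]{\sc Ram, A., and Ramdas, A.} (2026) The optimal betting wealth growth
rate. arXiv:2604.25280.

\item[]{\sc Wu, J., Wu, R., and Xiao, Z.} (2025) A nonparametric test for
instantaneous causality with time-varying variances. \textit{Econometric
Theory}, doi:10.1017/S0266466624000409.
\end{description}

\end{document}
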